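\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\K}{\mathbf{K}}
\newcommand{\Ks}{\mathbf{K}_{\sharp}}
\newcommand{\Kp}{\mathbf{K}^{+}_{\sharp}}
\newcommand{\Ls}{\mathcal{L}_{\sharp}}
\newcommand{\Sys}{\mathbf{L}}
\newcommand{\sem}[1]{[\![#1]\!]}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\dia}{\Diamond}

\title{Completeness for Flat Modal Fixpoint Logics\\
by a Finite Model Construction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A flat modal fixpoint logic adds to polymodal logic a least fixpoint
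connective $\sharp_\gamma$ for each member of a set $\Gamma$ of basic modal
formulas $\gamma(x,\vec p)$ that are positive in $x$. Santocanale and Venema
proved that the Kozen--Park system $\Ks(\Gamma)$ is sound and complete when
every $\gamma\in\Gamma$ is untied in $x$, and that an extension $\Kp(\Gamma)$
is sound and complete for every $\Gamma$.

We derive both theorems from one short construction of a finite model. A
state is an atom together with a queue of its eventualities. An eventuality
is shown to hold by induction on its place in the queue and on the rank of
the first entry. This replaces the rigidity, adjointness, constructiveness
and representation theorems of the original proof. Separately, we give a
formula $\gamma$ with two modalities for which $\Ks(\{\gamma\})$ is
incomplete, which answers a question of Santocanale and Venema.

\smallskip\noindent
\textbf{Keywords.} modal logic, least fixpoint, completeness, finite model,
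cover modality
\end{abstract}

\section{Introduction}

A basic modal formula $\gamma(x,\vec p)$ that is positive in $x$ acts
monotonically on the subsets of a Kripke model, and so has a least fixpoint.
A \emph{flat modal fixpoint logic} gives names to some of these fixpoints.
One chooses a set $\Gamma$ of such formulas, and forms the language
$\Ls(\Gamma)$ by adding connectives $\sharp_\gamma$, for $\gamma\in\Gamma$,
where $\sharp_\gamma(\vec\varphi)$ means $\mu x.\gamma(x,\vec\varphi)$. For
instance, $p\vee\dia x$ gives reachability, while $p\vee(q\wedge\dia x)$ and
$p\vee(q\wedge\Box x)$ give the until operators of CTL.

Completeness theorems are classical for PDL~\cite{KP}, for CTL~\cite{EH} and
for the modal $\mu$-calculus~\cite{Kozen,Wal}. The last of these does not
settle the matter for $\Ls(\Gamma)$, since a derivation in the $\mu$-calculus
may pass through formulas outside that language. The obvious candidate for an
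axiomatization is the following Kozen--Park system.

\begin{definition}\label{d:KP}
The system $\Ks(\Gamma)$ consists of the polymodal logic $\K$ and, for each
$\gamma\in\Gamma$, the axiom and the rule
\[
\gamma(\sharp_\gamma(\vec p),\vec p)\to\sharp_\gamma(\vec p),
\qquad\qquad
\frac{\gamma(y,\vec p)\to y}{\sharp_\gamma(\vec p)\to y}\,.
\]
Here and below, axioms and rules stand for all their substitution instances
in $\Ls(\Gamma)$.
\end{definition}

Santocanale and Venema~\cite{SV} singled out the \emph{untied} formulas, in
which conjunctions involving $x$ are restricted. They also defined a system
$\Kp(\Gamma)$, which has finitely many further axioms and rules for each
connective. Their two main results are these:
\begin{center}
$\Ks(\Gamma)$ is sound and complete if every $\gamma\in\Gamma$ is untied in
$x$;\\[2pt]
$\Kp(\Gamma)$ is sound and complete for every $\Gamma$.
\end{center}
Their proof shows that the Lindenbaum algebra is rigid, that its cover
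modalities are finitary $\mathcal O$-adjoints in the sense of~\cite{San},
that its diamonds are residuated, and that its fixpoints are the joins of
their finite approximants. A representation theorem then builds a tree model
as a limit of networks.

We prove both results, for the same axiom systems, without any of these steps
(Theorems~\ref{t:untied} and~\ref{t:general}). In either case each fixpoint
formula is provably a component of the least solution of a \emph{simple}
system of equations. Think of the components as eventualities. One use of
leastness gives each eventuality a finite rank in each atom that contains it.
An atom need not permit the ranks of several eventualities to decrease at
once, so we put its eventualities in a queue and decrease only the rank of
the first. Because the system is simple, each entry passes at most one
obligation to a given successor state. So no entry moves backwards in the
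queue, and every entry is eventually discharged. The pairs consisting of an
atom and a queue are then the states of a finite model.

Several ingredients come from earlier work. Applying an induction principle
to a disjunction of atoms goes back to Kozen and Parikh~\cite{KP} and to
Emerson and Halpern~\cite{EH}. Attending to one eventuality at a time, in an
order kept in a priority list, is an idea from the focus games of Lange and
Stirling~\cite{LS}. The use of the cover modality to control conjunctions is
due to Janin and Walukiewicz~\cite{JW}, and the passage to simple systems is
taken from~\cite{SV}, which builds on Arnold and Niwi\'nski~\cite{AN}.

There are two later completeness proofs to compare with. Schr\"oder and
Venema~\cite{SchV} treat the Kozen--Park system for coalgebraic logics, under
restrictions on $\Gamma$, and again use $\mathcal O$-adjoints. The work
closest to ours is that of Enqvist~\cite{Enq}. He already avoids
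$\mathcal O$-adjoints by combining a focus with a PDL-style use of the
induction rule. His theorem concerns the Kozen--Park system for disjunctive
(untied) connectives in the presence of a converse modality. It builds models
from networks and does not cover $\Kp(\Gamma)$. What we add is a model that
is defined outright, with every admissible update of the queue as a
successor. No networks have to be extended and no limit is taken, and the one
construction serves both theorems. We do not treat converse or coalgebraic
modalities.

It is left open in~\cite{SV} whether $\Ks(\Gamma)$ is complete for all
$\Gamma$. We show that it is not, using two actions and a single connective
(Proposition~\ref{p:incomplete}). We know of no earlier counterexample.

\paragraph{Overview of the paper.}
Section~\ref{s:prelim} fixes notation and Section~\ref{s:ax} recalls the
definition of $\Kp(\Gamma)$. Section~\ref{s:lfp} proves two standard facts
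about systems of equations. Section~\ref{s:sc} states the completeness
theorems and reduces them to a model existence theorem, which is proved in
Section~\ref{s:model}. Section~\ref{s:inc} contains the counterexample, on
which nothing else depends.

\section{Preliminaries}\label{s:prelim}

\subsection*{Syntax and semantics}

Fix a finite set $I$ of actions. \emph{Basic modal formulas} are built from
variables with the Boolean constants and connectives and with diamonds
$\dia_i$ for $i\in I$; as usual, $\Box_i=\neg\dia_i\neg$. Fix a set $\Gamma$
of basic modal formulas $\gamma(x,\vec p)$ that are positive in $x$. The
language $\Ls(\Gamma)$ also allows \emph{fixpoint formulas}
$\sharp_\gamma(\vec\varphi)$, with arbitrary arguments from $\Ls(\Gamma)$. We
write $\sem\alpha$ for the truth set of $\alpha$ in a Kripke model, where
$\sem{\sharp_\gamma(\vec\varphi)}$ is the least set $X$ with
$\gamma(X,\sem{\vec\varphi})\subseteq X$. A formula is \emph{valid} if it is
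true at all states of all Kripke models. A system is \emph{sound and
complete} if its theorems are exactly the valid formulas.

A \emph{modal algebra} is a Boolean algebra with operations $\dia_i$ that
preserve finite joins. Examples are the powerset algebra of a Kripke model,
and the Lindenbaum algebra of formulas modulo provable equivalence in an
axiom system containing $\K$. For basic modal formulas, $\equiv$ denotes
equivalence in all Kripke models. By the completeness of $\K$, this is the
same as equality in all modal algebras.

A \emph{prefixpoint} of a monotone map $f$ is an element $a$ with
$f(a)\le a$. A least prefixpoint is always a fixpoint. In a complete lattice
it exists and is reached by transfinite iteration from the bottom element.
Definition~\ref{d:KP} says that $\sharp_\gamma(\vec\varphi)$ is the least
prefixpoint of $\gamma(\cdot,\vec\varphi)$ in the Lindenbaum algebra. The same
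is true in powerset algebras by definition, so $\Ks(\Gamma)$ is sound.

\subsection*{The cover modality}

For a finite set $\Phi$ of formulas, $\nabla_i\Phi$ abbreviates
$\Box_i\bigvee\Phi\wedge\bigwedge_{\varphi\in\Phi}\dia_i\varphi$. It says that
every $i$-successor satisfies some member of $\Phi$, and that every member of
$\Phi$ holds at some $i$-successor. This reading gives the familiar laws
\begin{gather}
\dia_i\varphi\equiv\nabla_i\{\varphi,\top\},\qquad
\Box_i\varphi\equiv\nabla_i\emptyset\vee\nabla_i\{\varphi\},\label{e:box}\\
\nabla_i\bigl(\Phi\cup\{\textstyle\bigvee\Psi\}\bigr)\equiv
\bigvee_{\emptyset\ne\Psi'\subseteq\Psi}\nabla_i(\Phi\cup\Psi'),\label{e:or}\\
\nabla_i\Phi\wedge\nabla_i\Psi\equiv
\textstyle\bigvee_{E}\nabla_i\{\varphi\wedge\psi\mid(\varphi,\psi)\in E\},
\label{e:and}
\end{gather}
where $E$ ranges over the subsets of $\Phi\times\Psi$ that project onto both
factors. We need \eqref{e:or} and~\eqref{e:and} only to define $\Kp(\Gamma)$.

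\subsection*{Maximal consistent sets}

Given an axiom system containing $\K$, let $u,v$ range over its maximal
consistent sets. Write $u\to_i v$ if $\dia_i\alpha\in u$ for all
$\alpha\in v$. We use two textbook facts~\cite[\S4.2]{BRV}: every consistent
formula belongs to some $u$, and $\dia_i\alpha\in u$ iff $\alpha\in v$ for
some $v$ with $u\to_i v$. In particular, if $\nabla_i\Phi\in u$, then every
$\to_i$-successor of $u$ contains a member of $\Phi$, and every member of
$\Phi$ belongs to such a successor.

\subsection*{Systems of equations}

A \emph{system} in a finite set $Y$ of variables is a family
$T=(\sigma_y(\vec y,\vec p))_{y\in Y}$ of basic modal formulas that are
positive in the variables from $Y$. Once the parameters $\vec p$ have values
in a modal algebra $\mathbb A$, it defines a monotone map on $\mathbb A^Y$.

\begin{definition}
A \emph{parameter formula} is a basic modal formula in the variables $\vec p$
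alone; the letter $\pi$ always denotes one. A \emph{special conjunction} has
the form
\[
\textstyle\pi\wedge\bigwedge_{j\in J}\nabla_j\Phi_j,\qquad J\subseteq I.
\]
A disjunction of special conjunctions is \emph{semi-simple} if all members of
the sets $\Phi_j$ are conjunctions, possibly empty, of variables from $Y$. It
is \emph{simple} if they all belong to $Y\cup\{\top\}$. A system is
(semi-)simple if all its formulas are.
\end{definition}

Since $\top\equiv\nabla_i\emptyset\vee\nabla_i\{\top\}$, a simple system can
be rewritten so that $J=I$ in every disjunct.

\section{The axiomatization $\Kp(\Gamma)$}\label{s:ax}

This section recalls the construction of~\cite[\S3]{SV}. It involves some
choices of normal forms, and our proofs work for all such choices. Fix
$\gamma\in\Gamma$.

\subsection*{Preprocessing}

An occurrence of $x$ is \emph{guarded} if it lies in the scope of a modality.
A \emph{variant} of $\gamma$ is a basic modal formula $\delta(x,\vec p)$ in
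which all occurrences of $x$ are positive and guarded, and such that
$(\delta\to x)\equiv(\gamma\to x)$. It has the same prefixpoints as $\gamma$
in every modal algebra. One variant is obtained by replacing the unguarded
occurrences of $x$ in $\gamma$ by $\bot$.

The \emph{pure} formulas are, inductively, $\top$, $x$, $\kappa$ and
$x\wedge\kappa$, where $\kappa$ is a special conjunction whose sets $\Phi_j$
consist of pure formulas. Any variant can be rewritten as a disjunction of
such formulas $\kappa$. To do so, push negations to the variables and
apply~\eqref{e:box}. Then, by induction on modal depth, move conjunctions
inwards and disjunctions outwards, using~\eqref{e:and}, \eqref{e:or} and
Boolean distributivity. (In~\cite{SV} it is also arranged that $J=I$ and that
each $\pi$ is a conjunction of literals.)

\subsection*{Step 1: cutting a formula into a system}

We state this step in a form that will also serve for untied formulas.

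\begin{definition}\label{d:cut}
Let $\delta$ be a variant of $\gamma$ built with $\wedge$, $\vee$ and the
$\nabla_i$ from $x$ and from parameter formulas, the latter being treated as
atomic. Let $Z$ consist of $x$ and some subformulas of $\delta$, and take a
new variable $z_\psi$ for each $\psi\in Z$. For $\psi\in Z\cup\{\delta\}$,
consider the occurrences of members of $Z$ in $\psi$ that lie in the scope of
a cover modality. Let $\widehat\psi$ result from replacing the outermost of
these by their variables. Then $x$ does not occur in $\widehat\delta$. The
system $T(\delta,Z)$ assigns to $z_\psi$ the formula
\[
\tau_\psi:=\widehat\psi\,[\widehat\delta/x]\qquad(\psi\in Z).
\]
In particular, $\tau_x=\widehat\delta$.
\end{definition}

Now let $\delta$ be the result of the preprocessing, and let $Z$ consist of
$x$ and the special conjunctions $\kappa$ that occur in $\delta$ under a cover
modality. The system $T_\gamma:=T(\delta,Z)$ is semi-simple. (Our $z_x$ is
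called $z_\gamma$ in~\cite{SV}.)

\subsection*{Step 2: the subset construction}

Let $S$ and $Q$ range over the nonempty subsets of $Z$, and take new
variables $y_S$. By~\eqref{e:and}, $\bigwedge_{\psi\in S}\tau_\psi$ is
equivalent to a semi-simple formula. Writing $y_Q$ for each conjunction
$\bigwedge_{\psi\in Q}z_\psi$ in it gives a simple formula $\sigma_S$ such
that
\begin{equation}\label{e:subset}
\textstyle
\sigma_S\bigl[\bigwedge_{\psi\in Q}z_\psi\,/\,y_Q\bigr]_Q
\;\equiv\;\bigwedge_{\psi\in S}\tau_\psi .
\end{equation}
The simple system $(\sigma_S)_S$ is called $T^+_\gamma$.

\begin{example}
For $\gamma=p\vee\dia(x\wedge\dia x)$ take
$\delta=p\vee\nabla\{\top,x\wedge\kappa\}$, where $\kappa=\nabla\{\top,x\}$.
Then $\tau_x=p\vee\nabla\{\top,z_x\wedge z_\kappa\}$ and
$\tau_\kappa=\nabla\{\top,z_x\}$, and we may take
$\sigma_{\{x,\kappa\}}=(p\wedge\nabla\{\top,y_{\{x\}}\})\vee
\nabla\{\top,y_{\{x,\kappa\}}\}$.
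\end{example}

\subsection*{Step 3: the axioms and rules}

\begin{definition}
Put $\chi_S:=\bigwedge_{\psi\in S}\psi[\sharp_\gamma(\vec p)/x]$. The system
$\Kp(\Gamma)$ extends $\Ks(\Gamma)$, for each $\gamma\in\Gamma$ and each $S$,
by
\[
(A_S)\quad\sigma_S(\vec\chi,\vec p)\to\chi_S,
\qquad\qquad
(R_S)\quad
\frac{\sigma_Q(\vec y,\vec p)\to y_Q\ \text{ for all }Q}{\chi_S\to y_S}\,.
\]
\end{definition}

\section{Least fixpoints of systems of equations}\label{s:lfp}

The first lemma is a form of Beki\'c's principle, and the second is due to
Arnold and Niwi\'nski~\cite[\S9]{AN}. Both have counterparts
in~\cite[\S4]{SV}. In this section the values of the parameters are fixed and
omitted from the notation.

\begin{lemma}\label{l:cut}
Let $\delta$ and $Z$ be as in Definition~\ref{d:cut}. If $c$ is the least
prefixpoint of $\gamma$ in a modal algebra, then $(\psi(c))_{\psi\in Z}$ is
the least prefixpoint of $T(\delta,Z)$.
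\end{lemma}

\begin{proof}
By construction, for every element $a$ and every $\psi\in Z\cup\{\delta\}$,
\begin{equation}\label{e:hat}
\widehat\psi\bigl(a,(\rho(a))_{\rho\in Z}\bigr)=\psi(a).
\end{equation}
As $c$ is also the least prefixpoint of $\delta$, we have $\delta(c)=c$.
So~\eqref{e:hat} shows that $(\psi(c))_{\psi\in Z}$ is a fixpoint of
$T(\delta,Z)$.

Let $\vec b$ be any prefixpoint, and put $a:=\widehat\delta(\vec b)$. We claim
that $\psi(a)\le\widehat\psi(a,\vec b)$ for all $\psi\in Z\cup\{\delta\}$. If
$z_\rho$ occurs in $\widehat\psi$, then $\rho$ is a proper subformula of
$\psi$, so inductively
$\rho(a)\le\widehat\rho(a,\vec b)=\tau_\rho(\vec b)\le b_\rho$. The claim
follows by~\eqref{e:hat} and monotonicity. For $\psi=\delta$ it says that
$\delta(a)\le a$, whence $c\le a$. For $\psi\in Z$ it now gives
$\psi(c)\le\psi(a)\le\tau_\psi(\vec b)\le b_\psi$.
\end{proof}

\begin{lemma}\label{l:subset}
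If $\vec a$ is the least prefixpoint of $T_\gamma$ in a powerset algebra,
then $\iota(\vec a):=(\bigcap_{\psi\in S}a_\psi)_S$ is the least prefixpoint
of $T^+_\gamma$.
\end{lemma}

\begin{proof}
By~\eqref{e:subset}, $T^+_\gamma\circ\iota=\iota\circ T_\gamma$. Since each
$S$ is finite and nonempty, $\iota$ preserves the bottom element and unions
of chains. Hence it sends each stage of the transfinite iteration of
$T_\gamma$ to the same stage of the iteration of $T^+_\gamma$.
\end{proof}

\section{Soundness and completeness}\label{s:sc}

Let $\Sys$ be $\Ks(\Gamma)$ or $\Kp(\Gamma)$. Completeness will follow from
one property of $\Sys$.

\begin{definition}
A \emph{simple presentation} in $\Sys$ of a fixpoint formula
$\theta=\sharp_\gamma(\vec\varphi)$ consists of a simple system $T$ in
variables $Y$ and of formulas $(\chi_y)_{y\in Y}$, one of which is $\theta$,
such that $\vec\chi$ denotes the least prefixpoint of $T(\cdot,\vec\varphi)$
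\begin{itemize}
\item[(P1)] in the Lindenbaum algebra of $\Sys$, and
\item[(P2)] in the powerset algebra of every Kripke model.
\end{itemize}
\end{definition}

\begin{theorem}\label{t:model}
If every fixpoint formula has a simple presentation in $\Sys$, then every
$\Sys$-consistent formula is true at some state of a finite Kripke model. In
particular, $\Sys$ then derives every valid formula.
\end{theorem}

We prove this in Section~\ref{s:model}, after deducing the two main results.

\subsection{The Kozen--Park system for untied formulas}

\begin{definition}
The formulas \emph{untied in $x$} are given by the grammar
\[
\textstyle
\psi::=x\mid\pi\mid\psi\vee\psi\mid\pi\wedge\psi\mid
\bigwedge_{j\in J}\nabla_j\Phi_j ,
\]
where $J\subseteq I$ and each $\Phi_j$ is a finite set of untied formulas.
\end{definition}

As in~\cite{Enq}, we allow $\pi\wedge\psi$ for every untied $\psi$, so the
class is slightly larger than the one in~\cite{SV}. Up to equivalence it also
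contains the formulas called harmless there, by~\eqref{e:box} and the law
$\bigwedge_{\varphi\in\Phi}\dia_i\varphi\equiv\nabla_i(\Phi\cup\{\top\})$.

\begin{theorem}\label{t:untied}
If every $\gamma\in\Gamma$ is equivalent to a formula untied in $x$, then
$\Ks(\Gamma)$ is sound and complete.
\end{theorem}

\begin{proof}
Soundness was noted in Section~\ref{s:prelim}. Let
$\theta=\sharp_\gamma(\vec\varphi)$. In an untied equivalent of $\gamma$,
replace the unguarded occurrences of $x$ by $\bot$. This gives an untied
variant $\delta$. Let $Z$ consist of $x$ and all members of the sets $\Phi_j$
occurring in $\delta$. Each formula of $T(\delta,Z)$ is built by $\vee$ and
$\pi\wedge(\cdot)$ from parameter formulas and from formulas
$\bigwedge_{j\in J}\nabla_j\Phi_j$ whose $\Phi_j$ are sets of variables
$z_\psi$. Distributing $\wedge$ over $\vee$ therefore makes the system simple.
By Lemma~\ref{l:cut}, the formulas $\psi(\theta,\vec\varphi)$, for
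$\psi\in Z$, satisfy (P1) and (P2), and the one for $\psi=x$ is $\theta$. Now
apply Theorem~\ref{t:model}.
\end{proof}

\subsection{Arbitrary connectives}

\begin{theorem}\label{t:general}
For every $\Gamma$, the system $\Kp(\Gamma)$ is sound and complete.
\end{theorem}

\begin{proof}
Given $\theta=\sharp_\gamma(\vec\varphi)$, take the simple system
$T^+_\gamma$ and the formulas $\chi_S[\vec\varphi/\vec p]$. The one for
$S=\{x\}$ is $\theta$. Lemmas~\ref{l:cut} and~\ref{l:subset} give (P2), which
also shows that the axioms $(A_S)$ are valid and that the rules $(R_S)$
preserve validity. Thus $\Kp(\Gamma)$ is sound. These same axioms and rules
state (P1), so Theorem~\ref{t:model} applies.
\end{proof}

\begin{remark}
Under the hypotheses of either theorem, $\alpha\mapsto\sem\alpha$ embeds the
Lindenbaum algebra, with its fixpoint connectives, into the powerset algebra
of the disjoint union of the models given by Theorem~\ref{t:model}. So the
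embedding from which~\cite{SV} derives completeness is recovered as a
consequence.
\end{remark}

\section{A finite model}\label{s:model}

We now prove Theorem~\ref{t:model}. Write $\alpha\le\beta$ if $\Sys$ derives
$\alpha\to\beta$, and fix a consistent formula $\xi$.

For each fixpoint subformula $\theta=\sharp_\gamma(\vec\varphi)$ of $\xi$,
choose a simple presentation $(\sigma_y,\chi_y)_{y\in Y_\theta}$ with $J=I$
in every disjunct. Take the sets $Y_\theta$ to be disjoint, and let $Y$ be
their union. For $y\in Y_\theta$ and a family $\vec\alpha$ of formulas indexed
by $Y$, we abbreviate $\sigma_y(\vec\alpha,\vec\varphi)$ to
$\sigma_y(\vec\alpha)$. Every such family is extended by
$\alpha_\top:=\top$. By (P1), $\chi_y$ is provably equivalent to
$\sigma_y(\vec\chi)$.

Let $\Sigma$ be the finite set of all subformulas of $\xi$ and of the
formulas $\chi_y$ and $\sigma_y(\vec\chi)$, for $y\in Y$. The \emph{atom} of a
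maximal consistent set $u$ is $u\cap\Sigma$.

\subsection{Ranks}

For a formula $\alpha$, let $\overline\alpha$ be the disjunction of the
formulas $\bigwedge A\wedge\bigwedge_{\beta\in\Sigma\setminus A}\neg\beta$,
where $A$ ranges over the atoms of the maximal consistent sets containing
$\alpha$. Thus
\begin{equation}\label{e:hull}
\overline\alpha\in v
\quad\text{iff}\quad
\alpha\in u\text{ for some $u$ with the same atom as $v$.}
\end{equation}
This operation is monotone and takes finitely many values. We have
$\alpha\le\overline\alpha$ always, and $\overline\alpha\le\alpha$ if
$\alpha\in\Sigma$. Define
\[
\chi^0_y:=\bot,\qquad
\chi^{k+1}_y:=\overline{\sigma_y(\vec\chi^{\,k})}\qquad(y\in Y).
\]
For an atom $A$, let $\rk(A,y)$ be the least $k$, if there is one, such that
$\sigma_y(\vec\chi^{\,k})$ belongs to some maximal consistent set with atom
$A$.

\begin{lemma}\label{l:rank}
Let $v$ be a maximal consistent set with atom $A$, and let $y\in Y$.
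\begin{enumerate}
\item If $\chi_y\in A$, then $\rk(A,y)$ is defined.
\item If $\chi^k_y\in v$, then $\chi_y\in A$ and $\rk(A,y)<k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(1) The sequence $\vec\chi^{\,0},\vec\chi^{\,1},\dots$ is increasing and
takes finitely many values. So for some $N$ we have
$\sigma_y(\vec\chi^{\,N})\le\chi^{N+1}_y\le\chi^N_y$ for all $y$. By (P1),
$\chi_y\le\chi^N_y\le\chi^{N+1}_y$. Hence $\chi^{N+1}_y\in v$,
and~\eqref{e:hull} applies.

(2) We have $\vec\chi^{\,k}\le\vec\chi$ by induction on $k$, the step being
$\chi^{k+1}_y\le\overline{\sigma_y(\vec\chi)}\le\sigma_y(\vec\chi)\le\chi_y$.
So $\chi_y\in A$. Also $k>0$, since $\bot\notin v$, and then
$\rk(A,y)\le k-1$ by~\eqref{e:hull}.
\end{proof}

\subsection{States and transitions}

A \emph{state} is a pair $s=(A,\,y_1\dots y_m)$, where $A$ is an atom and the
\emph{queue} $y_1\dots y_m$ lists the set $\{y\in Y\mid\chi_y\in A\}$ without
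repetitions. There are finitely many states. If $m>0$, put
$\rk(s):=\rk(A,y_1)$ and
\[
\vec\alpha^{\,1}:=\vec\chi^{\,\rk(s)},\qquad
\vec\alpha^{\,l}:=\vec\chi\quad(1<l\le m).
\]
For each state $s$, choose a maximal consistent set $u_s$ with atom $A$ that
contains $\sigma_{y_l}(\vec\alpha^{\,l})$ for $1\le l\le m$. The condition for
$l=1$ can be met by the definition of rank. The conditions for $l>1$ then
hold automatically, because $\chi_{y_l}\in A$. For each $l$, choose a disjunct
\begin{equation}\label{e:disjunct}
\textstyle\pi_l\wedge\bigwedge_{i\in I}\nabla_i\Phi_{l,i}
\end{equation}
of $\sigma_{y_l}$ whose instance at $\vec\alpha^{\,l}$ belongs to $u_s$. We
leave the dependence of $\vec\alpha^{\,l}$, $\pi_l$ and $\Phi_{l,i}$ on $s$
implicit.

\begin{definition}
An \emph{$i$-move} from $s$ is a tuple $(v,e_1,\dots,e_m)$ such that
\[
u_s\to_i v,\qquad\text{and}\qquad
e_l\in\Phi_{l,i}\ \text{ and }\ \alpha^l_{e_l}\in v\quad\text{for all }l.
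\]
Its \emph{target} is the state with atom $v\cap\Sigma$ whose queue is obtained
as follows. Write down $e_1\dots e_m$, followed by all $y$ with $\chi_y\in v$
in some fixed order. Then delete every $\top$, and keep only the first
occurrence of each variable.

The model $\mathbb M$ consists of all states. The $i$-successors of $s$ are
the targets of all $i$-moves from $s$, and a variable $p$ is true at a state
iff it belongs to its atom.
\end{definition}

The target is indeed a state, because $\chi_{e_l}\in v$ for every $l$. For
$l=1$ this uses Lemma~\ref{l:rank}(2).

\begin{lemma}\label{l:moves}
Let $s=(A,\,y_1\dots y_m)$ be a state and let $i\in I$.
\begin{enumerate}
\item Every $v$ with $u_s\to_i v$ occurs in an $i$-move from $s$.
\item For every $l$ and $e\in\Phi_{l,i}$, some $i$-move from $s$ has $e_l=e$.
\item Suppose that a move from $s$ has target $t$ and that $e_l\ne\top$. If
$l'$ is the position of $e_l$ in the queue of $t$, then
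$(l',\rk(t))<(l,\rk(s))$ in the lexicographic order.
\end{enumerate}
\end{lemma}

\begin{proof}
For each $l$, the set $u_s$ contains
$\nabla_i\{\alpha^l_e\mid e\in\Phi_{l,i}\}$. So for any $v$ with $u_s\to_i v$
we can choose suitable $e_1,\dots,e_m$, independently of one another. This
proves (1). For (2), first choose $v$ with $u_s\to_i v$ and $\alpha^l_e\in v$,
and then choose the remaining entries.

In (3) we have $l'\le l$ by the construction of the queue. If $e_1=\top$, then
$l'<l$. Otherwise $e_1$ heads the queue of $t$ and
$\chi^{\rk(s)}_{e_1}\in v$, so $\rk(t)<\rk(s)$ by Lemma~\ref{l:rank}(2).
\end{proof}

\subsection{The truth lemma}

For $\beta\in\Sigma$, let $|\beta|$ be the set of states whose atom contains
$\beta$.

\begin{lemma}\label{l:truth}
In $\mathbb M$ we have $\sem\beta=|\beta|$ for every subformula $\beta$ of
$\xi$.
\end{lemma}

\begin{proof}
On all of $\Sigma$, the map $|\cdot|$ commutes with the Boolean connectives.
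It also commutes with the diamonds. Indeed, for $\dia_i\beta\in\Sigma$ we have
$\dia_i\beta\in u_s$ iff $\beta\in v$ for some $v$ with $u_s\to_i v$, and by
Lemma~\ref{l:moves}(1) this holds iff some $i$-successor of $s$ lies in
$|\beta|$. So for basic modal $\lambda$,
\begin{equation}\label{e:commute}
|\lambda(\vec\beta)|=\lambda(|\vec\beta|)
\qquad\text{whenever $\vec\beta$ and $\lambda(\vec\beta)$ lie in $\Sigma$.}
\end{equation}

We argue by induction on $\beta$. Only the case of a fixpoint formula
$\theta=\sharp_\gamma(\vec\varphi)$ remains, and there
$\sem{\vec\varphi}=|\vec\varphi|$ by the induction hypothesis. It suffices to
show that $\sem{\chi_y}=|\chi_y|$ for all $y\in Y_\theta$.

By~\eqref{e:commute},
$\sigma_y(|\vec\chi|,\sem{\vec\varphi})=|\sigma_y(\vec\chi)|=|\chi_y|$ for
$y\in Y_\theta$. So the sets $|\chi_y|$ form a fixpoint of the system for
$\theta$, and (P2) gives $\sem{\chi_y}\subseteq|\chi_y|$.

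For the converse we show that $\chi_{y_l}$ is true at $s=(A,\,y_1\dots y_m)$
whenever $y_l\in Y_\theta$. We use a second induction, on the pair
$(l,\rk(s))$ in the lexicographic order. Consider the chosen
disjunct~\eqref{e:disjunct}. The formula $\pi_l(\vec\varphi)$ lies in
$u_s\cap\Sigma=A$, so it is true at $s$ by~\eqref{e:commute}. For every move
from $s$, the formula $\chi_{e_l}$ is true at the target. This is trivial if
$e_l=\top$; otherwise $e_l\in Y_\theta$, and it follows from
Lemma~\ref{l:moves}(3) and the second induction hypothesis. Together with
Lemma~\ref{l:moves}(2), this shows that
$\nabla_i\{\chi_e\mid e\in\Phi_{l,i}\}$ is true at $s$ for each $i$. Hence
$\sigma_{y_l}(\vec\chi)$ is true at $s$, and by (P2) so is $\chi_{y_l}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:model}]
Since $\xi$ is consistent, it belongs to some atom. By Lemma~\ref{l:truth},
$\xi$ is true at every state of the finite model $\mathbb M$ with that atom.
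\end{proof}

\section{An incomplete Kozen--Park system}\label{s:inc}

We close by showing that the hypothesis of Theorem~\ref{t:untied} cannot be
omitted. Let $I=\{a,b\}$ and
\[
\gamma(x):=\Box_a\bigl(\dia_a x\vee\dia_b(x\wedge\dia_a x)\bigr).
\]
There are no parameters, so $\sharp:=\sharp_\gamma$ is a constant.

\begin{proposition}\label{p:incomplete}
The formula $\neg(\sharp\wedge\dia_a\sharp)$ is valid, but it is not derivable
in $\Ks(\{\gamma\})$.
\end{proposition}

\begin{proof}
In a Kripke model, give each state of $\sem\sharp$ the ordinal stage at which
it enters the iteration of $\gamma$. Suppose that some $a$-edge $(s,t)$ has
both ends in $\sem\sharp$. Choose one for which the pair (larger stage,
smaller stage) is lexicographically least. Let $X$ be the set of states of
lower stage than $s$. Since $s\in\gamma(X)$, either there is an $a$-edge from
$t$ into $X$, or there is an $a$-edge with both ends in $X$. Both contradict
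the choice of $(s,t)$. So the formula is valid.

Now let $w_0w_1w_2\ldots$ be the infinite word $ab\,aab\,aaab\ldots$, and
consider the frame on $\mathbb N$ with one edge from each $n$ to $n+1$,
labelled $w_n$. Call $U\subseteq\mathbb N$ \emph{local} if, for some $k$,
membership of $n$ in $U$ depends only on $w_n\dots w_{n+k-1}$. The local sets
form a modal algebra. Let $U$ be local, with witness $k$, and suppose that
$\gamma(U)\subseteq U$. Then $n\in U$ in each of the following cases:
\begin{itemize}
\item[(i)] $w_n=b$;
\item[(ii)] $w_nw_{n+1}=aa$ and $n+2\in U$;
\item[(iii)] $n+2\in U$ and $n+3\in U$.
\end{itemize}
For (iii), note that if neither (i) nor (ii) applies, then
$w_nw_{n+1}w_{n+2}=aba$. By (i) and (ii), $U$ contains a position at which
$a^{2k}b$ begins. By locality it contains every position at which $a^k$
begins. So it contains three consecutive numbers arbitrarily far out, and
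downward induction with (iii) gives $U=\mathbb N$.

Thus $\mathbb N$ is the least prefixpoint of $\gamma$ among the local sets.
Interpret $\sharp$ as $\mathbb N$ and the variables as local sets. Then every
theorem of $\Ks(\{\gamma\})$ has value $\mathbb N$, by induction on
derivations. The value of $\neg(\sharp\wedge\dia_a\sharp)$, however, does not
contain $0$.
\end{proof}

\end{document}
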